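# Norm-induced Cuts under Perturbation: Sharp Smoothed and Generic Complexity for Lipschitzian Constraint Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a continuous function over a compact subset of $\mathbb R^n$, $n\ge2$, under a vector-valued Lipschitzian black-box constraint. Göß, Martin, Pokutta, and Sharma proved that their norm-induced cutting method solves this problem to accuracy $\varepsilon$ with $O(\varepsilon^{-n})$ oracle calls. We show that the unchanged method typically needs less than the square root of this number. For every instance and almost every linear tilt of the objective and shift of the right-hand side, it stops after $O(\varepsilon^{-(n-1)/2})$ calls, up to a logarithmic factor that disappears for smooth objectives. No constraint qualification and no regularity of the domain are assumed. We also determine the smoothed complexity as a function of the accuracy, both perturbation sizes, and the failure probability. Up to a factor depending only on $n$, no deterministic or randomized algorithm improves on this bound.

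**Keywords.** Global optimization, Lipschitz optimization, outer approximation, smoothed analysis.

## 1. Introduction

The subject of this paper is the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\le 0,\quad x\in\Omega. \tag{P}$$

Here $\Omega$ is a non-empty compact subset of $\mathbb R^n$, $n\ge2$, and $\mathbb R^n$ carries an arbitrary norm. The objective $f:\Omega\to\mathbb R$ is continuous. The function $r:\Omega\to\mathbb R^m$ is accessible through evaluations only. It has a known Lipschitz constant $L$ with respect to a monotone norm on $\mathbb R^m$, that is, a norm for which $|z_q|\le|z'_q|$ for all $q$ implies $\|z\|\le\|z'\|$.

Göß, Martin, Pokutta, and Sharma [11] solve (P) by the *norm-induced cutting method* (NIC). It minimizes $f$ over a relaxation, removes a ball of infeasible points around the minimizer, and repeats. They prove that all accumulation points are optimal [11, Theorem 3.6] and that $O(\varepsilon^{-n})$ subproblems suffice for a constraint violation of at most $\varepsilon$ [11, Theorem 4.6].

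The exponent $n$ cannot be lowered in the worst case [17]. To see how exceptional that case is, we embed (P) into the family

$$\min_x\ f_c(x):=f(x)+c^{\mathsf T}x\quad\text{s.t.}\quad r(x)\le b\mathbf 1,\quad x\in\Omega, \tag{$\mathrm P_{c,b}$}$$

where $c\in\mathbb R^n$, $b\in\mathbb R$, and $\mathbf 1$ is the vector of ones. Only $n+1$ numbers are perturbed, whatever $m$ is, and the data become no smoother. We write $T(\varepsilon;c,b)$ for the number of subproblems that NIC solves on $(\mathrm P_{c,b})$.

### 1.1. Contribution

We keep the method of [11] and its assumptions over the reals, and prove the following.

(i) For every instance and almost every $(c,b)$,

$$T(\varepsilon;c,b)=O\big(\varepsilon^{-(n-1)/2}\log^{\gamma}(1/\varepsilon)\big)\qquad\text{for each }\gamma>1/2.$$

If $f$ has a locally Lipschitz gradient, the logarithm can be dropped (Theorem 4.6). For almost every feasible problem of the family, the whole sequence of iterates converges, and we give rates (Theorem 3.3 and Corollary 4.7).

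(ii) Normalize the instance as in Section 2.1, and draw $c$ and $b$ uniformly with sizes $\tau$ and $\sigma$. With probability at least $1-\eta$, we have $T(\varepsilon;c,b)\le 7^{2n+1}\Phi$ (Theorem 4.5), where

$$\Phi:=\min\left\{\frac1{\varepsilon^{n}},\ \ \frac{1}{\eta\sigma\,\varepsilon^{n-1}},\ \ \frac{1}{(\eta\sigma)^{(n+1)/2}\,\tau^{n/2}\,\varepsilon^{(n-1)/2}}\right\}. \tag{1}$$

The first term is the order obtained in [11]. For fixed $\eta,\sigma,\tau$ and small $\varepsilon$, the third term is the smallest.

(iii) The bound (1) is optimal in all four parameters simultaneously, up to a factor depending only on $n$, among all randomized algorithms (Theorem 4.12). The exponent in (i) is optimal too (Example 5.1).

The gain in the exponent concerns the perturbed problem. For every fixed problem, including (P) itself, we obtain $o(\varepsilon^{-n})$ (Proposition 4.1). Example 5.2 shows that no smaller exponent holds without an exceptional set.

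Section 2 recalls the method. Section 3 treats convergence and Section 4 complexity. Examples follow in Section 5, and Section 6 concludes.

### 1.2. Related Work

#### 1.2.1. Lipschitz Optimization

The closest work is [11]. Related methods for mixed-integer problems with Lipschitzian equality constraints are analyzed in the worst case in [12, 18].

For a Lipschitzian black-box objective, the cost of certifying optimality on a given instance is described by an integral of the optimality gap. This is due to Hansen, Jaumard, and Lu [13] in dimension one and to Bachoc, Cesari, and Gerchinovitz [2] in general, building on [6]. Zhao [22] recently removed the logarithmic gap from the lower bound. From this literature we take the counting of iterates in dyadic layers and the use of cone-shaped alternatives in lower bounds.

Instance-dependent bounds yield an exponent once the growth of the functions is known. Quadratic growth, for example, gives $n/2$ [16]. Kannan and Barton [14] estimate the number of branch-and-bound boxes near a constrained minimizer under growth conditions. Our upper bounds assume no such condition, and (1) is uniform over the problem class.

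#### 1.2.2. Generic and Smoothed Analysis

Tilting the objective and shifting the constraints makes optimality conditions generic for smooth data [20] and for semi-algebraic data [10]. Two further known facts underlie Section 3. Almost every right-hand side is calm, so that a penalty is exact [7, 8]. Also, Alexandrov's theorem [1] gives quadratic growth for almost every tilt, compare [5]. Together with a packing argument, these facts lead to the exponent $n/2$ with uncontrolled constants.

Smoothed analysis is due to Spielman and Teng [19]. Beier and Vöcking [3] bound the probability that a perturbed discrete problem has a second nearly optimal solution or a barely infeasible better one. Our counting problem is a continuous relative of theirs. Cortild and Cartis [9] use perturbations to recover the rates of classical continuous methods on degenerate functions.

Our main tool is a second-moment bound for the volume of nearly optimal points (Lemma 4.2). Its proof complexifies a parameter in the manner of Stein [21]. Fourier methods were applied to convex duality before, for instance in [4]. We are not aware of an earlier bound of type (i) or (ii) for (P).

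## 2. Norm-induced Cut Method

Let $g:=\max_q r_q$, so that the constraint of $(\mathrm P_{c,b})$ reads $g(x)\le b$. Let $\phi(c,b)$ be the optimal value, with $\phi(c,b)=+\infty$ for an infeasible problem. The subscript $+$ denotes the component-wise positive part.

> **Method NIC** [11], applied to $(\mathrm P_{c,b})$ with tolerance $\varepsilon\ge0$. Start with $Q_0:=\Omega$ and $k:=0$.
>
> 1. Call the oracle for $\min\{f_c(x)\mid x\in Q_k\}$. If $Q_k=\emptyset$, report infeasibility. Otherwise let $x^k$ be a global minimizer.
> 2. Evaluate $r(x^k)$ and set $v_k:=(g(x^k)-b)_+$. If $v_k\le\varepsilon$, return $x^k$.
> 3. Set $Q_{k+1}:=\{x\in Q_k\mid \|x-x^k\|\ge\|(r(x^k)-b\mathbf 1)_+\|/L\}$, increase $k$, and go to step 1.

A *run* is an execution with arbitrary choices among the minimizers. We define $T(\varepsilon;c,b)$ as the largest number of oracle calls in any run. It also bounds the number of evaluations of $r$.

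### 2.1. Normalization

Let $B$ be the closed unit ball of $\mathbb R^n$, and let $B^\circ$ be the closed unit ball of the dual norm $\|\cdot\|_*$. We assume throughout that

$$\|z\|\ge\|z\|_\infty\ \text{ on }\mathbb R^m,\qquad \Omega\subseteq B,\qquad L=1,\qquad \max_\Omega f-\min_\Omega f\le1. \tag{2}$$

The first condition is obtained by multiplying $L$ and the norm of $\mathbb R^m$ by a common factor. The others follow by translating and scaling $x$ and scaling $r$ and $f$. These operations do not affect the method. They only fix the units of $x$, $\varepsilon$, $b$, and $c$.

The complexity analysis in [11] raises each radius to at least $\varepsilon$. Under (2), every radius already exceeds $\varepsilon$. Moreover, $g$ is $1$-Lipschitz. We extend it to a $1$-Lipschitz function on $\mathbb R^n$ by $g(y):=\min_{x\in\Omega}(g(x)+\|x-y\|)$.

### 2.2. Definitions

**Definition 2.1.** For $t>0$, a *$t$-packing* is a set of points with pairwise distances at least $t$. For compact $A\subseteq\mathbb R^n$, put

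$$W(A,t):=\frac{\operatorname{vol}(A+\frac t2B)}{\operatorname{vol}(\frac t2B)}.$$

By comparison of volumes, a $t$-packing in $A$ has at most $W(A,t)$ points. For $t\le1$, we have $W(\Omega,t)\le(3/t)^n$.

**Definition 2.2.** For $\Lambda>0$, put

$$\psi_\Lambda(c,b):=\min_{x\in\Omega}\big[f_c(x)+\Lambda(g(x)-b)_+\big],\qquad \bar\phi(c,b):=\min\Big\{\phi(c,b),\ \max_\Omega f_c\Big\}.$$

The pair $(c,b)$ is *$\Lambda$-calm* if $\psi_\Lambda(c,b)\ge\bar\phi(c,b)$.

The truncation in $\bar\phi$ lets us treat feasible and infeasible problems together. By compactness, $\psi_\Lambda$ is continuous and $\bar\phi$ is lower semicontinuous. Hence the $\Lambda$-calm pairs form a closed set. This set grows with $\Lambda$.

Besides Plancherel's identity, we use three published results.

- *Alexandrov's theorem* [1]. A finite concave function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point.
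- *Kuperberg's inequality* [15]. For every norm, $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\ge\pi^n/n!$. In particular, this product is at least $(\pi/n)^n$.
- *The Phragmén–Lindelöf principle.* Let $G$ be continuous on $\{\operatorname{Re}z\ge0\}$, holomorphic in the interior, and of at most polynomial growth. If $|G|\le M$ on the imaginary axis, then $|G|\le M$ on the half-plane.

## 3. Convergence and Optimality Results

We begin with two lemmas. The first collects the only properties of the method that our upper bounds use. It is contained in the analysis of [11].

**Lemma 3.1.** *Every run satisfies the following.*

a) *$f_c(x^0)\le f_c(x^1)\le\dots\le\bar\phi(c,b)$.*

b) *$\|x^k-x^i\|\ge v_i$ for $i<k$. In particular, for each $t>0$, the iterates with $v_k>t$ form a $t$-packing.*

*Proof.* If $x$ is feasible, then $0\le(r_q(x^i)-b)_+\le|r_q(x^i)-r_q(x)|$ for all $q$. Monotonicity of the norm gives $\|(r(x^i)-b\mathbf 1)_+\|\le\|x^i-x\|$. Thus the decreasing sets $Q_k\subseteq\Omega$ contain all feasible points, which proves a). For b), the radius of the $i$th cut is at least $\|(r(x^i)-b\mathbf 1)_+\|_\infty=v_i$. ∎

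The second lemma is a quantitative form of generic calmness [8].

**Lemma 3.2.** *For every $c$ and $\Lambda>0$, the set of $b\in\mathbb R$ for which $(c,b)$ is not $\Lambda$-calm has measure at most $(1+2\|c\|_*)/\Lambda$. Consequently, almost every $(c,b)$ is $\Lambda$-calm for all large $\Lambda$.*

*Proof.* The function $\chi(b):=\min\{\psi_\Lambda(c,b),\max_\Omega f_c\}$ is non-increasing and $\Lambda$-Lipschitz. Its values lie between $\min_\Omega f_c$ and $\max_\Omega f_c$. Hence $\int_{\mathbb R}|\chi'|\le1+2\|c\|_*$ by (2).

Suppose that $(c,b)$ is not $\Lambda$-calm, and let $x$ attain $\psi_\Lambda(c,b)$. Then

$$\chi(b)=f_c(x)+\Lambda(g(x)-b)_+<\phi(c,b),$$

so $g(x)>b$. Using the same point $x$ gives $\chi(b+s)\le\chi(b)-\Lambda s$ for $0<s<g(x)-b$. Thus $|\chi'(b)|\ge\Lambda$ whenever the derivative exists. This proves the first claim, and Fubini's theorem gives the second. ∎

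We can now replace accumulation points by a limit, and control both errors of an iterate by its violation.

**Theorem 3.3.** *For almost every $(c,b)$ with $\phi(c,b)<\infty$, problem $(\mathrm P_{c,b})$ has a unique solution $x^*$, and there are $\Lambda,\mu>0$ such that all iterates of all runs satisfy*

$$\big(\phi(c,b)-f_c(x^k)\big)+\mu\|x^k-x^*\|^2\le\Lambda v_k. \tag{3}$$

*Both terms on the left are non-negative. A run with $\varepsilon=0$ either stops at $x^*$ or converges to $x^*$.*

*Proof.* Fix $\Lambda\in\mathbb N$ and $b$. The function $\psi:=\psi_\Lambda(\cdot,b)$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $c$ there are $p\in\mathbb R^n$ and $M\in\mathbb N$ with

$$\psi(c+d)\ge\psi(c)+p^{\mathsf T}d-M\|d\|_2^2$$

for all small $d$. Since $\psi$ is Lipschitz, this holds for all $d$ after enlarging $M$. For $x\in\Omega$, the left-hand side is at most $f_c(x)+\Lambda(g(x)-b)_++d^{\mathsf T}x$. The choice $d=(p-x)/(2M)$ yields

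$$f_c(x)+\Lambda(g(x)-b)_+\ge\psi_\Lambda(c,b)+\frac{\|x-p\|_2^2}{4M}\qquad\text{for all }x\in\Omega. \tag{4}$$

Inserting a minimizer of the left-hand side shows that $p\in\Omega$.

For fixed $\Lambda$ and $M$, the pairs $(c,b)$ that satisfy (4) with some $p\in\Omega$ form a closed set. Fubini's theorem therefore applies. It shows that almost every $(c,b)$ satisfies (4) for every $\Lambda\in\mathbb N$, with suitable $M$ and $p$.

Take such a pair with $\phi(c,b)<\infty$. By Lemma 3.2, we may assume that it is $\Lambda$-calm for some $\Lambda\in\mathbb N$, so that $\psi_\Lambda(c,b)=\phi(c,b)$. Then (4) shows that every solution equals $p=:x^*$. Inserting $x^k$ and using the equivalence of norms gives (3). The first term is non-negative by Lemma 3.1 a). Finally, Lemma 3.1 b) implies $v_k\to0$ along an infinite run. ∎

## 4. Termination and Problem Complexity

Let $\varepsilon\in(0,1]$. Every oracle call but the last produces an iterate with $v_k>\varepsilon$. Lemma 3.1 b) therefore gives the packing bound of [11],

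$$T(\varepsilon;c,b)\le1+W(\Omega,\varepsilon)\le1+(3/\varepsilon)^n. \tag{5}$$

To refine it, let $N_t(c,b)$ be the largest number of iterates with $t<v_k\le2t$ in any run. An iterate with $v_k>2$ cuts off all of $\Omega$, so there is at most one. With $t_j:=2^{-j}$ and $J:=\lceil\log_2(1/\varepsilon)\rceil$, we obtain

$$T(\varepsilon;c,b)\le2+\sum_{j=0}^JN_{t_j}(c,b),\qquad 2^J\le2/\varepsilon. \tag{6}$$

### 4.1. Termination for Every Problem

We first record what can be gained without any perturbation.

**Proposition 4.1.** *For every $(c,b)$, we have $T(\varepsilon;c,b)=o(\varepsilon^{-n})$ as $\varepsilon\to0$.*

*Proof.* Let $\varepsilon\le\delta\le1$. At most $(3/\delta)^n$ iterates have $v_k>\delta$. The open balls of radius $\varepsilon/2$ around the iterates with $\varepsilon<v_k\le\delta$ are disjoint and lie in

$$U_\delta:=\{y\in2B\mid0<g(y)-b\le2\delta\}.$$

Hence $\limsup_{\varepsilon\to0}\varepsilon^nT(\varepsilon;c,b)\le2^n\operatorname{vol}(U_\delta)/\operatorname{vol}(B)$. As $\delta\to0$, the sets $U_\delta$ decrease to the empty set. ∎

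### 4.2. Counting Nearly Optimal Points

The next lemma is the source of the square root. It requires neither convexity nor continuity.

**Lemma 4.2.** *Let $E,F\subseteq\mathbb R^n$ be Borel sets of finite volume. Let $\alpha:E\to\mathbb R$ and $\beta:F\to\mathbb R$ be Borel functions with*

$$D(y,c):=\alpha(y)+\beta(c)+c^{\mathsf T}y\ge0\qquad\text{on }E\times F.$$

*For $\Delta>0$, put $V(c):=\operatorname{vol}\{y\in E\mid D(y,c)\le\Delta\}$. Then*

$$\int_FV(c)^2\,dc\le\Big(\frac{4\pi e\Delta}{n}\Big)^n\operatorname{vol}(E).$$

*Proof.* Denote the integral by $I$. It is finite, and we may assume $I>0$. For $\operatorname{Re}z\ge0$, define

$$H(z):=\int_FV(c)\int_Ee^{-zD(y,c)}\,dy\,dc.$$

Since $D\ge0$, the function $H$ is bounded and continuous on the closed half-plane and holomorphic in its interior.

Let $z=\mathrm is$ with real $s\ne0$. The inner integral equals $e^{-\mathrm is\beta(c)}\,\hat u(sc)$, where $u:=\mathbb 1_Ee^{-\mathrm is\alpha}$ and $\hat u(\xi):=\int u(y)e^{-\mathrm i\xi^{\mathsf T}y}dy$. Plancherel's identity gives

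$$\int_{\mathbb R^n}|\hat u(sc)|^2\,dc=(2\pi/|s|)^n\operatorname{vol}(E).$$

By the Cauchy–Schwarz inequality,

$$|z^nH(z)^2|\le(2\pi)^n\operatorname{vol}(E)\,I \tag{7}$$

on the imaginary axis. The function $z^nH(z)^2$ has polynomial growth, so (7) holds on the whole half-plane by the Phragmén–Lindelöf principle.

For real $z>0$, restricting the inner integral to $\{D\le\Delta\}$ gives $H(z)\ge e^{-z\Delta}I$. Thus $I\le(2\pi/z)^ne^{2z\Delta}\operatorname{vol}(E)$. The claim follows with $z=n/(2\Delta)$. ∎

We apply this to the compact layers

$$A_t(b):=\{x\in\Omega\mid t\le g(x)-b\le2t\}.$$

On average over $b$, they are thin.

**Lemma 4.3.** *For $t\in(0,1]$, we have $N_t(c,b)\le W(A_t(b),t)$ and*

$$\int_{\mathbb R}W(A_t(b),t)\,db\le2t\,W(\Omega,t).$$

*Proof.* The first claim follows from Lemma 3.1 b). For the second, consider the compact set $\{(y,b)\mid y\in A_t(b)+\frac t2B\}$. Its section at $y$ is empty unless $y\in\Omega+\frac t2B$. Since $g$ is $1$-Lipschitz, the section lies in the interval $[g(y)-\frac52t,\ g(y)-\frac12t]$ of length $2t$. Now apply Fubini's theorem. ∎

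**Lemma 4.4.** *Let $\Lambda\ge\tau>0$ and $t\in(0,1]$. There is a Borel function $K_t\ge0$, depending on $\Lambda$, such that $N_t\le K_t$ at all $\Lambda$-calm pairs and*

$$\frac1{\operatorname{vol}(\tau B^\circ)}\int_{\mathbb R}\int_{\tau B^\circ}K_t(c,b)^2\,dc\,db\ \le\ 2t\Big(\frac{24e\Lambda}{\tau}\Big)^nW(\Omega,t)\ \le\ 2\Big(\frac{196\Lambda}{\tau}\Big)^nt^{1-n}. \tag{8}$$

*Proof.* Let $K_t(c,b)$ be the largest size of a $t$-packing in

$$S_t(c,b):=\{x\in A_t(b)\mid f_c(x)\le\psi_\Lambda(c,b)\}.$$

The defining conditions are closed in $(x,c,b)$ and $\Omega$ is compact, so $K_t$ is upper semicontinuous. At a $\Lambda$-calm pair, Lemma 3.1 shows that the iterates with $t<v_k\le2t$ form a $t$-packing in $S_t(c,b)$. Hence $N_t\le K_t$ there.

Fix $b$ such that $A:=A_t(b)$ is non-empty; for other $b$, we have $K_t=0$. The definition of $\psi_\Lambda$ gives, for every $c$,

$$f_c(x)\le\min_Af_c+2\Lambda t\qquad\text{for all }x\in S_t(c,b). \tag{9}$$

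We use Lemma 4.2 with $E:=A+\frac t2B$, $F:=\tau B^\circ$, $\Delta:=3\Lambda t$, and

$$\alpha(y):=\min\{f(x)\mid x\in A,\ \|x-y\|\le t/2\},\qquad\beta(c):=\frac{\tau t}2-\min_Af_c.$$

The function $\alpha$ is lower semicontinuous and $\beta$ is continuous. For $c\in F$ and $\|x-y\|\le t/2$, we have $|c^{\mathsf T}(y-x)|\le\tau t/2$. This has two consequences.

- If $x$ attains $\alpha(y)$, then $D(y,c)\ge f_c(x)-\min_Af_c\ge0$.
- If $x\in S_t(c,b)$ and $\|y-x\|\le t/2$, then (9) gives $D(y,c)\le2\Lambda t+\tau t\le\Delta$.

The first shows that Lemma 4.2 applies. The second shows that $V(c)\ge K_t(c,b)\operatorname{vol}(\frac t2B)$. Therefore

$$\frac1{\operatorname{vol}(F)}\int_FK_t(c,b)^2\,dc\le\frac{(12\pi e\Lambda t/n)^n\operatorname{vol}(E)}{\tau^n\operatorname{vol}(B^\circ)\operatorname{vol}(\frac t2B)^2}=\frac{\big(24\pi e\Lambda/(n\tau)\big)^n}{\operatorname{vol}(B)\operatorname{vol}(B^\circ)}\,W(A,t).$$

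By Kuperberg's inequality, this is at most $(24e\Lambda/\tau)^nW(A,t)$. Integrating over $b$ with Lemma 4.3 gives the first inequality in (8). The second follows from $W(\Omega,t)\le(3/t)^n$ and $72e<196$. ∎

### 4.3. Upper Bounds

We first fix the accuracy and bound the number of calls uniformly over all instances.

**Theorem 4.5.** *Consider any instance satisfying (2), and let $\varepsilon,\sigma,\tau,\eta\in(0,1]$. Let $c$ and $b$ be independent and uniformly distributed on $\tau B^\circ$ and $[0,\sigma]$. On an event of probability at least $1-\eta$,*

$$T(\varepsilon;c,b)\le7^{2n+1}\,\Phi,$$

*where $\Phi$ is given by (1). The method either correctly reports infeasibility, or returns $x\in\Omega$ with $r(x)\le(b+\varepsilon)\mathbf 1$ and $f_c(x)\le\phi(c,b)$.*

*Proof.* The claim about the output follows from Lemma 3.1 a) and its proof. Denote the three terms in (1) by $\Phi_1,\Phi_2,\Phi_3$. Each is at least $1$. Which one is smallest does not depend on $(c,b)$, so it suffices to prove the bound for each term separately. For $\Phi_1$, it follows from (5).

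For $\Phi_2$, Lemma 4.3 gives

$$\mathbb E\sum_{j=0}^JW(A_{t_j}(b),t_j)\le\frac{2\cdot3^n}{\sigma}\sum_{j=0}^J2^{j(n-1)}\le\frac{2\cdot6^n}{\sigma\varepsilon^{n-1}}.$$

By (6) and Markov's inequality, $T\le2+2\cdot6^n\Phi_2$ with probability at least $1-\eta$.

For $\Phi_3$, set $\Lambda:=6/(\eta\sigma)\ge\tau$. By Lemma 3.2, the pair $(c,b)$ fails to be $\Lambda$-calm with probability at most $3/(\Lambda\sigma)=\eta/2$. Put $K:=\sum_{j=0}^JK_{t_j}$. Minkowski's inequality and (8) yield

$$(\mathbb EK^2)^{1/2}\le\sqrt{\frac2\sigma}\;14^n\Big(\frac\Lambda\tau\Big)^{n/2}\sum_{j=0}^J2^{j(n-1)/2}\le4\sqrt{\frac2\sigma}\;14^n\Big(\frac\Lambda\tau\Big)^{n/2}\Big(\frac2\varepsilon\Big)^{(n-1)/2}.$$

By Markov's inequality for $K^2$, with probability at least $1-\eta/2$,

$$K\le\sqrt{2/\eta}\;(\mathbb EK^2)^{1/2}\le4\sqrt2\,\big(14\sqrt{12}\big)^n\Phi_3\le6\cdot49^n\,\Phi_3.$$

If this holds and $(c,b)$ is $\Lambda$-calm, then (6) gives $T\le2+K\le7\cdot49^n\,\Phi_3$. ∎

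Next, we fix the perturbation and let the accuracy tend to zero. The implied constants now depend on the instance, on $(c,b)$, and on $\gamma$.

**Theorem 4.6.** *For every instance of (P) and almost every $(c,b)\in\mathbb R^{n+1}$, the following holds as $\varepsilon\to0$.*

a) *For every $\gamma>1/2$, we have $T(\varepsilon;c,b)=O\big(\varepsilon^{-(n-1)/2}\log^\gamma(1/\varepsilon)\big)$.*

b) *If $f$ extends to a function with locally Lipschitz gradient on a neighborhood of $\Omega$, then $T(\varepsilon;c,b)=O\big(\varepsilon^{-(n-1)/2}\big)$.*

*Proof.* a) Fix $\Lambda\in\mathbb N$ and a rational $\gamma>1/2$. By (8) with $\tau=\Lambda$, the function

$$\sum_{j\ge0}(j+1)^{-2\gamma}\,t_j^{\,n-1}\,K_{t_j}(c,b)^2$$

is integrable on $\Lambda B^\circ\times\mathbb R$. It is therefore finite almost everywhere on this set. Where it is finite,

$$K_{t_j}(c,b)=O\big((j+1)^\gamma\,2^{j(n-1)/2}\big).$$

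Discard the countably many null sets belonging to the choices of $\Lambda$ and $\gamma$. By Lemma 3.2, almost every remaining pair is $\Lambda$-calm for some integer $\Lambda\ge\|c\|_*$. For this $\Lambda$ we have $N_{t_j}\le K_{t_j}$ for all $j$, and (6) proves the claim.

b) By (6), it suffices to show $N_t(c,b)=O(t^{-(n-1)/2})$ as $t\to0$. If the problem is infeasible, then $\min_\Omega g>b$, and $N_t=0$ for small $t$.

The set $\{(-\nabla f(x),g(x))\mid x\in\Omega\}$ is a locally Lipschitz image of a subset of $\mathbb R^n$, so it is a null set in $\mathbb R^{n+1}$. Take a feasible pair outside this set for which Theorem 3.3 holds. By (3), every iterate with $t<v_k\le2t$ satisfies

$$\|x^k-x^*\|^2\le2\Lambda t/\mu,\qquad|f_c(x^k)-f_c(x^*)|\le2\Lambda t.$$

If $g(x^*)<b$, there are no such iterates for small $t$.

If $g(x^*)=b$, then $a:=\nabla f(x^*)+c\ne0$ by the choice of $(c,b)$. Taylor's formula gives $|a^{\mathsf T}(x^k-x^*)|=O(t)$. The disjoint open balls of radius $t/2$ around these iterates thus lie in the intersection of a ball of radius $O(\sqrt t)$ with a slab of width $O(t)$. This intersection has volume $O(t^{(n+1)/2})$, so $N_t=O(t^{-(n-1)/2})$. ∎

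Together with Theorem 3.3, this turns the convergence theorem of [11] into a rate.

**Corollary 4.7.** *For almost every $(c,b)$ with $\phi(c,b)<\infty$, every infinite run with $\varepsilon=0$ satisfies the following. If $i(k)\le k$ is an index of least violation among $0,\dots,k$, then*

$$\big(\phi(c,b)-f_c(x^k)\big)+v_{i(k)}+\|x^{i(k)}-x^*\|^2=O\Big(\big(k^{-1}\log^\gamma k\big)^{2/(n-1)}\Big)$$

*for every $\gamma>1/2$. In the situation of Theorem 4.6 b), this also holds with $\gamma=0$.*

*Proof.* If $v_{i(k)}>\delta$, then $T(\delta;c,b)>k$. Take $\delta=C(k^{-1}\log^\gamma k)^{2/(n-1)}$ with a large constant $C$. Theorem 4.6 gives $T(\delta;c,b)\le k$ for all large $k$, so $v_{i(k)}\le\delta$. The other two terms are bounded by (3), since $f_c(x^k)\ge f_c(x^{i(k)})$. ∎

**Remark 4.8.** On a mixed-integer domain with $d\ge2$ continuous variables, we have $W(\Omega,t)=O(t^{-d})$. Using the middle term of (8), the same proof gives Theorem 4.6 a) with exponent $(d-1)/2$.

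### 4.4. Lower Bounds

For the lower bounds, we take $m=1$ and the maximum norm on $\mathbb R^n$, so that $\|\cdot\|_*=\|\cdot\|_1$. The symbol $\kappa_n$ denotes positive constants that depend only on $n$ and may change from line to line.

**Definition 4.9.** The answer "infeasible" is *correct* if $\phi(c,b)=\infty$. An answer $x\in\Omega$ is *correct* if $r(x)\le b+\varepsilon$ and $f_c(x)\le\phi(c,b)+\varepsilon$. Consider a possibly randomized algorithm that knows $\Omega,f,c,b,\varepsilon$ and accesses $r$ by evaluations. It is *reliable* if, for every $1$-Lipschitz $r:\Omega\to\mathbb R$, it stops with a correct answer with probability at least $2/3$.

NIC is reliable. The following lemma adapts the argument with cone-shaped alternatives of [2, 22] to constraints.

**Lemma 4.10.** *Let $r$ be $\frac12$-Lipschitz, and put*

$$Y:=\{y\in\Omega\mid r(y)\le b+18\varepsilon,\ \ f_c(y)<\phi(c,b+\varepsilon)-\varepsilon\}.$$

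*On this instance, every reliable algorithm makes at least $\operatorname{vol}(Y)/(3(72\varepsilon)^n)$ evaluations in expectation.*

*Proof.* For $y\in Y$, the function $r^y(x):=\min\{r(x),\,b+\|x-y\|\}$ is $1$-Lipschitz. It agrees with $r$ when $\|x-y\|\ge36\varepsilon$, since then

$$r(x)\le b+18\varepsilon+\tfrac12\|x-y\|\le b+\|x-y\|.$$

The point $y$ is feasible for $r^y$. A correct answer for $r^y$ is therefore a point $x$ with $f_c(x)\le f_c(y)+\varepsilon<\phi(c,b+\varepsilon)$, where $\phi$ refers to $r$. Such a point has $r(x)>b+\varepsilon$. So no answer is correct for both functions.

Run the algorithm on $r$ and on $r^y$ with the same random choices. With probability at least $1/3$, both answers are correct and hence different. In that event, the run on $r$ evaluates a point within distance $36\varepsilon$ of $y$. Each evaluation does this for a set of points $y$ of volume at most $(72\varepsilon)^n$. Integrating over $Y$ proves the claim. ∎

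The hard instances consist of parallel tubes that become feasible one after another as $b$ grows. Given $h\in(0,\frac1{12}]$ and $\bar\tau\in(0,\frac1{16}]$, put

$$\ell:=\big\lfloor(16\bar\tau)^{-1/(n-1)}\big\rfloor,\qquad N:=\ell^{\,n-1},\qquad\text{so that}\quad2^{-n-3}\le N\bar\tau\le\tfrac1{16}. \tag{10}$$

For $j=0,\dots,N-1$, let $a^j\in\{0,\dots,\ell-1\}^{n-1}$ be the vector of digits of $j$ in base $\ell$, with $a^0=0$ if $\ell=1$. Let $p^j:=a^j/\ell$. Writing $x=(x_1,x')$, we let $\Omega$ be the union of the disjoint tubes

$$Z_j:=\Big\{x\ \Big|\ 0\le x_1\le1,\ \|x'-p^j\|_2\le\frac1{4\ell}\Big\}.$$

On $Z_j$, define

$$\theta(x):=\frac{j+x_1}N,\qquad r(x):=h\,\theta(x),\qquad f(x):=-\frac{\theta(x)}2+4\bar\tau\ell\,\|x'-p^j\|_2^2. \tag{11}$$

**Lemma 4.11.** *The instance (11) satisfies (2), and $r$ is $\frac12$-Lipschitz. Suppose that $u:=\varepsilon/h\le\bar\tau$, that $\|c\|_1\le\bar\tau$, and that*

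$$b+\varepsilon=h\,\frac{j+\xi}N\qquad\text{for some }j\in\{0,\dots,N-1\},\ \xi\in[\tfrac14,\tfrac34]. \tag{12}$$

*Then every reliable algorithm makes at least $\kappa_n\,\varepsilon^{-n}\min\{u,\ u^{(n+1)/2}\bar\tau^{-n/2}\}$ evaluations in expectation.*

*Proof.* We have $\Omega\subseteq[-1,1]^n$, and $f$ varies by at most $\frac12+\frac{\bar\tau}{4\ell}\le1$. On each tube, $\theta$ is $1$-Lipschitz. Now let $x\in Z_i$ and $y\in Z_{i'}$ with $i\ne i'$. Then $\ell\ge2$ and $d:=\|a^i-a^{i'}\|_\infty\ge1$. Since $|i-i'|\le2d\,\ell^{n-2}$, we get $|\theta(x)-\theta(y)|\le3d/\ell$, while $\|x-y\|\ge d/(2\ell)$. So $\theta$ is $6$-Lipschitz and $r$ is $\frac12$-Lipschitz.

Next, we compute $\phi(c,b+\varepsilon)$. Put $w:=-c'/(8\bar\tau\ell)$ and $\lambda:=\frac1{2N}-c_1$. Then $\|w\|_2\le\frac1{8\ell}$, and $\lambda\ge\frac7{16N}$ by (10). Up to a constant depending on $i$ and $c$, the objective $f_c$ on $Z_i$ equals

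$$-\lambda x_1+4\bar\tau\ell\,\|x'-p^i-w\|_2^2. \tag{13}$$

The set $\{r\le b+\varepsilon\}$ consists of the tubes $Z_i$ with $i<j$ and the part $x_1\le\xi$ of $Z_j$. By (13), the minimizers on these pieces are $z^i:=(1,p^i+w)$ and $z:=(\xi,p^j+w)$. Since $\|z^i-z\|\le1$,

$$f_c(z^i)-f_c(z)=\frac{j+\xi-i-1}{2N}+c^{\mathsf T}(z^i-z)\ge\frac1{8N}-\bar\tau>0.$$

Hence $\phi(c,b+\varepsilon)=f_c(z)$.

Finally, consider the points $y$ with

$$Nu\le y_1-\xi\le2Nu,\qquad\|y'-z'\|_2\le R:=\min\Big\{\frac1{8\ell},\ \sqrt{\frac u{16\bar\tau\ell}}\Big\}.$$

They lie in $Z_j$, because $2Nu\le\frac18$ and $\|w\|_2+R\le\frac1{4\ell}$. They satisfy $r(y)\le b+3\varepsilon$. By (13) and $u\ge12\varepsilon$,

$$f_c(y)-f_c(z)\le-\frac{7u}{16}+\frac u4<-\varepsilon.$$

So they belong to the set $Y$ of Lemma 4.10, and

$$\operatorname{vol}(Y)\ge\kappa_n\,Nu\,R^{n-1}\ge\kappa_n\min\big\{u,\ u^{(n+1)/2}\,\bar\tau^{-(n-1)/2}N^{1/2}\big\}.$$

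The claim follows from (10) and Lemma 4.10. ∎

This matches Theorem 4.5 in each of its three regimes.

**Theorem 4.12.** *Let $\varepsilon,\sigma\in(0,1]$, $\tau\in(0,\frac1{16}]$, and $\eta\in(0,\frac1{48}]$. There are an instance satisfying (2) and a set $I\subseteq[0,\sigma]$ of measure at least $2\eta\sigma$ with the following property. For all $c\in\tau B^\circ$ and $b\in I$, every reliable algorithm makes at least $\kappa_n\Phi$ evaluations in expectation on $(\mathrm P_{c,b})$.*

*In particular, under the distribution of Theorem 4.5, this lower bound holds with probability at least $2\eta$.*

*Proof.* Put $h:=4\eta\sigma\le\sigma/12$ and $u:=\varepsilon/h$. Then

$$\Phi\le2^{n+1}\,\varepsilon^{-n}\min\big\{1,\ u,\ u^{(n+1)/2}\tau^{-n/2}\big\}.$$

Suppose first that $u\le\frac1{16}$. Use (11) with $\bar\tau:=\max\{\tau,u\}$, and let $I$ be the set of $b$ satisfying (12). It has measure $h/2=2\eta\sigma$. It lies in $[0,h]$, since $\varepsilon=hu\le h/(16N)$. If $\bar\tau=\tau$, Lemma 4.11 gives the claim directly. If $\bar\tau=u$, the minimum in that lemma is $\min\{u,\sqrt u\}=u$, which also suffices.

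Now suppose that $u>\frac1{16}$, that is, $h<16\varepsilon$. Take $\Omega=[0,1]^n$, $f\equiv0$, $r\equiv18\varepsilon$, and $I=[0,h]$. For $b\in I$, we have $\phi(c,b+\varepsilon)=\infty$ and $Y=\Omega$. Lemma 4.10 gives at least $\kappa_n\varepsilon^{-n}$ evaluations. ∎

## 5. Examples

The instances in Theorem 4.12 depend on $\varepsilon$. The following two do not, and they mark the limits of Theorem 4.6. Both use the maximum norm and $L=1$.

**Example 5.1 (The generic exponent is optimal).** Take (11) with $h=\frac1{12}$ and $\bar\tau=\frac1{16}$. Then $N=1$, and we obtain the convex problem

$$\min\ -\frac{x_1}2+\frac{\|x'\|_2^2}4+c^{\mathsf T}x\quad\text{s.t.}\quad\frac{x_1}{12}\le b,\quad0\le x_1\le1,\quad\|x'\|_2\le\frac14.$$

Lemma 4.11 applies whenever $\|c\|_1\le\frac1{16}$, $b\in[\frac1{48},\frac1{24}]$, and $\varepsilon\le\frac1{192}$. On this set of pairs $(c,b)$, which has positive measure, every reliable algorithm needs at least $\kappa_n\varepsilon^{-(n-1)/2}$ evaluations in expectation. Thus the order in Theorem 4.6 b) is exact, and the exponent in part a) cannot be lowered.

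**Example 5.2 (Necessity of an exceptional set).** Let $\Omega=[0,1]^n$, $f(x)=-x_1$, and $r(x)=\frac12e^{-1/x_1}$, with $r=0$ for $x_1=0$. This function is $\frac12$-Lipschitz. For small $t>0$, the inequality $r(x)\le t$ is equivalent to $x_1\le s(t):=1/\log\frac1{2t}$.

At $(c,b)=(0,0)$ and for small $\varepsilon$, the set of Lemma 4.10 is

$$Y=\{x\in\Omega\mid s(\varepsilon)+\varepsilon<x_1\le s(18\varepsilon)\}.$$

Its volume is asymptotic to $\log18/\log^2(1/\varepsilon)$. Every reliable algorithm therefore needs at least of the order of $\varepsilon^{-n}/\log^2(1/\varepsilon)$ evaluations on the unperturbed problem. By Theorem 4.6 b), NIC solves almost every perturbation of it with $O(\varepsilon^{-(n-1)/2})$ calls.

## 6. Conclusion

For almost every tilt and right-hand side, the complexity exponent of the norm-induced cutting method is at most $(n-1)/2$, compared with $n$ in the worst case. This requires no assumption beyond those of [11]. The method also attains the optimal smoothed complexity (1) without knowing the sizes of the perturbations.

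Two questions remain open. We do not know whether a logarithmic factor is needed in Theorem 4.6 a) when the objective is merely continuous. Also, our upper and lower bounds differ by a factor depending on $n$, whose correct growth we have not determined. As in [11], our bounds count oracle calls and evaluations, and not the work inside the subproblems.
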